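# Can Neural Networks Beat Message Passing? Depth–Size Tradeoffs for Tropical Polynomials on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Message passing evaluates tropical polynomials by dynamic programming, and graph neural networks are often motivated by their resemblance to it. A neural network can also subtract, multiply, attend to distant nodes and ignore the graph. We ask how much these freedoms can save when the number of layers is fixed.

Consider maximum a posteriori (MAP) inference on a graph $H$ with $n$ labels per vertex. Message passing solves it with $D$ nonlinear layers and size $O(n^w)$, where $w$ is the least bag size of a tree decomposition of height $D$. For every $H$ and every fixed $D$, we prove that all $D$-layer networks built from ReLU, max, product and hard attention gates need size $n^{\Omega(w/\log w)}$. If $H$ has bounded degree or excludes a fixed minor, the optimal size is $n^{\Theta(w)}$. The bounds are unconditional, allow arbitrary real weights and inverse polynomial error, and extend to node classification. On the $g\times g$ grid, the optimal exponent is $\Theta(g^{1+1/(2^D-1)})$.

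## 1 Introduction

Message passing began as an algorithm for graphical models [2]. The MAP value of such a model is a tropical polynomial in its potentials [3], and the algorithm evaluates it by alternating sums and maxima along a tree. Message passing neural networks (MPNNs) inherit this structure, which is a common explanation of their success on algorithmic tasks [4, 5].

Pham and Garg [1], building on [6], described ReLU MPNNs as tropical rational maps and compared them with feedforward networks (FNNs). Having found that both represent the same functions, they turned to resources, and gave four architectures that trade layers against parameters. Each of these spends at least one unit per monomial, and they come with no matching lower bounds.

The polynomials for which message passing was designed have exponentially many monomials, organized by a graph. This raises four questions. (a) How large must a network with $D$ layers be to evaluate such a polynomial? (b) Which property of the graph decides this? (c) Can subtraction, rewiring or attention do much better than message passing? (d) Is it easier to classify the nodes than to compute the optimal value?

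We answer these questions for every graph. The deciding property is treewidth at bounded height. At each fixed depth, no network improves the exponent of message passing by more than a logarithmic factor. For graphs of bounded degree, and for graphs excluding a fixed minor, the factor is constant.

The proof has two parts. We first show that a graph with no shallow, narrow tree decomposition carries a *tower* of linear codes, in which each codeword is spread over many sources of every earlier code. We then use the tower to build inputs on which a small network loses its layers one at a time.

| Contribution | Location |
|---|---|
| Upper bound by message passing | Proposition 1 |
| Lower bound for every graph and every fixed depth | Theorem 2 |
| Tractable graph classes; exponents for grids | Corollaries 1, 2 |
| Towers of codes force large networks | Proposition 3 |
| Construction of towers | Propositions 4, 5 |
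| Lower bound for node classification | Proposition 6 |

Figure 1: **Guide to the results.** All proofs are in the appendix.

### 1.1 Related work

**Subtraction-free circuits.** The closest result is due to Bhargav, Chen, Curticapean and Dwivedi [7], following [8]. They introduced treewidth at bounded height and used it to find the exact exponent for *monotone* bounded-depth arithmetic circuits that compute homomorphism polynomials. We study the tropical counterpart without monotonicity, and determine the exponent less precisely. Monotonicity is a real restriction: minimum spanning trees have small ReLU networks but no small tropical circuits (see [9]).

**Beating treewidth.** Under the exponential time hypothesis, Marx [10] ruled out time $n^{o(\mathrm{tw}/\log\mathrm{tw})}$ for binary constraint satisfaction. Li, Razborov and Rossman [11] proved an unconditional analogue for $\mathsf{AC}^0$ circuits, which cannot simulate ReLU layers. These exponents are bounded on trees, whereas ours is unbounded on trees at every fixed depth. Our use of flow duality follows the outline of [10].

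**Depth of neural networks.** Two hidden layers represent every continuous piecewise linear function [12], so the value of further depth is a question of size. Safran proved an exponential hierarchy between consecutive depths for specially constructed functions [13], and superlinear bounds for the maximum [14]. The device of restricting the input until the first layer collapses appears in [14].

Mulmuley and Shah [15] proved lower bounds for shortest paths by counting linear pieces along a line. We borrow their use of quadratic costs at widely separated scales. That count is only $n^{O(\log T)}$ for paths with $T$ steps (see [16]), so it cannot give our exponents. To our knowledge, no earlier result relates the size of networks with unrestricted weights to bounded-height treewidth.

## 2 Preliminaries

### 2.1 Networks

A **gate** has a finite list of arguments $(g_1,f_1),\dots,(g_p,f_p)$. It outputs the average of the *values* $f_l$ over those $l$ whose *score* $g_l$ is largest.

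A **$D$-layer network of degree $d$** has $D$ layers of gates. Every score and value is a real polynomial of degree at most $d$ in the inputs and the outputs of earlier layers. Every output of the network is such a polynomial in the inputs and all gate outputs. The **size** is the total number of arguments.

A ReLU is a gate with arguments $(0,0),(z,z)$. Max aggregation is a gate whose scores equal its values. Sums, means and skip connections are free. Thus degree one covers ReLU and maxout FNNs, and every ReLU MPNN of [1] on any graph chosen independently of the input values. Here $D$ counts the nonlinear sublayers. Degree two also covers matrix products and averaging hard attention.

### 2.2 The tropical polynomial of a graph

Throughout, $H=(V,E)$ is a connected graph. Given potentials $\theta_v\in\mathbb R^n$ and $\theta_{uv}\in\mathbb R^{n\times n}$, the MAP value is

$$\Theta_{H,n}(\theta)=\max_{s\in[n]^V}\Big(\sum_{v\in V}\theta_v(s_v)+\sum_{uv\in E}\theta_{uv}(s_u,s_v)\Big).$$

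This is a tropical polynomial with $n^{|V|}$ monomials. As in [7, 8, 11], we fix $H$ and let $n$ grow.

A **tree decomposition** is a rooted tree of *bags* $X_t\subseteq V$ such that every edge lies in a bag, and the bags containing any given vertex form a nonempty subtree. Its height is the largest number of bags on a path from the root to a leaf. Let $w_D(H)$ be the least possible maximum bag size at height at most $D$. This is $\mathrm{tw}_D(H)+1$ in the notation of [7].

For $S\subseteq V$, we write $N(S)$ for the neighbors of $S$ outside $S$, and $N[S]=S\cup N(S)$. Components of $S$ are those of the induced subgraph.

## 3 Depth–size tradeoffs

**Proposition 1.** *[Upper bound by message passing] The polynomial $\Theta_{H,n}$ has a $D$-layer network of degree one and size $O(n^{w_D(H)})$. It can be realized by an MPNN on an auxiliary graph, with $D$ rounds of sum aggregation, $D$ rounds of max aggregation and no trainable parameters.*

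This is the junction tree algorithm [2]. Our main result is a converse.

**Theorem 2.** *[Lower bound for every graph] Let $D,d\ge1$ and $w=w_D(H)$. There are $c,C>0$, depending only on $H,D,d$, such that the following holds for all large $n$. Every $D$-layer network of degree $d$ that is within $n^{-C}$ of $\Theta_{H,n}$ on the unit cube has size at least $c\,n^\alpha$, where one may take*

1. *$\alpha=\dfrac{w}{250D^3(1+\ln w)}$ for every $H$;*
2. *$\alpha=\dfrac{w}{4D^2(\Delta+1)}$ if $H$ has maximum degree $\Delta$;*
3. *$\alpha=\dfrac{w}{C_hD^3}$ if $H$ has no $K_h$ minor, where $C_h$ depends only on $h$.*

**Remark 1.** The exponent does not depend on $d$, and polynomials of degree $d$ cost nothing. Algebraic speedups such as fast matrix multiplication therefore do not evade the bound.

Call a class of connected graphs *$D$-tractable* if, for some fixed $a$, each member $H$ has $D$-layer networks of degree $d$ and size $O_H(n^a)$ computing $\Theta_{H,n}$.

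**Corollary 1.** *For each $d$, a class is $D$-tractable if and only if $w_D$ is bounded on it. It is $D$-tractable for some $D$ if and only if it has bounded treedepth.*

**Corollary 2.** *For fixed $D$ and $d$, the optimal sizes are as in Table 1.*

| Graph $H$ | Optimal size with $D$ layers |
|---|---|
| Complete $\ell$-ary tree with $D+1$ levels | $n^{\Theta(\ell)}$, while $D+1$ layers need only $O(n^2)$ |
| $g\times g$ grid | $n^{\Theta(g^{1+1/(2^D-1)})}$ |
| Bounded-degree expander on $p$ vertices | $n^{\Theta(p)}$ |

Table 1: Constants in the exponents depend on $D$. On large grids, each additional layer divides the exponent by an unbounded factor.

## 4 From codes to lower bounds

**Definition 1.** An *$m$-code* on $H$ with a nonempty set of sources $W\subseteq V$ is a family of integer matrices $(A_v)_{v\in V}$ with columns indexed by $W\times[m]$. For a message $x=(x_u)_{u\in W}\in(\mathbb R^m)^W$, vertex $v$ *holds* $A_vx$. We require:

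- **(C1)** For each $u\in W$, the block $x_u$ is a linear function of $A_ux$.
- **(C2)** The tuples $(A_vx)_{v\in V}$ are exactly the solutions of a linear system in which each equation involves one vertex or two adjacent vertices.

**Definition 2.** A *$(k,\Lambda)$-tower* of height $D$ consists of $m$-codes $A^0,\dots,A^D$, with a common $m$ and with source sets $W_0,\dots,W_D$, such that:

- **(T1)** For each $v$, the matrices $A^0_v,\dots,A^D_v$ have at most $\Lambda m$ rows in total.
- **(T2)** If $i<j$ and $x\ne0$ is a real message of $A^j$, then $A^j_vx\ne0$ for more than $k$ vertices $v\in W_i$.

**Proposition 3.** *[Towers force large networks] If $H$ has a $(k,\Lambda)$-tower of height $D$, then the conclusion of Theorem 2 holds with $\alpha=(k+1)/(2\Lambda)$.*

The idea is to let a labeling encode $D+1$ messages, which the optimum selects at successively finer scales. The choice of message $i$ translates the part of the tropical hypersurface that governs the later messages. By (T2), the translation in each direction depends on more than $k$ independent choices. The next lemma shows that a small layer cannot have a switching surface near all of these translates.

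**Lemma 1.** *[Generic sums avoid hypersurfaces] Let $P_1,\dots,P_r$ be integer matrices with $N\ge1$ rows, such that the columns of any $r-k$ of them span $\mathbb R^N$. Let $B,d\ge1$, and put $\tau=\binom{N+d}{d}$ and $\Gamma=d\tau B^{r\tau}$. For any offsets $o_v(s)\in\mathbb Z^N$, where $v\in[r]$ and $s\in[B]$, there are vectors $\beta_v(s)$ with entries in $\{0,\dots,\Gamma\}$ for which the following holds. Put*

$$z(\sigma)=\sum_{v=1}^r\big(o_v(\sigma_v)+P_v\beta_v(\sigma_v)\big),\qquad\sigma\in[B]^r.$$

*Every nonzero real polynomial of degree at most $d$ has a zero in $z(\sigma)+[-\eta,\eta]^N$ for at most a fraction $(r\tau/B)^{k+1}$ of all $\sigma$. Here $\eta=c_{N,d}\,(1+\max_\sigma\|z(\sigma)\|_\infty)^{-d\tau}$ with $c_{N,d}>0$.*

## 5 From tree decompositions to codes

In this section, put $k=\lceil w_D(H)/D\rceil-1$.

**Definition 3.** Only the empty set is *$0$-reducible*. For $j\ge1$, a vertex set is *$j$-reducible* if each of its components becomes $(j-1)$-reducible after deleting at most $k$ vertices. Let $W_j$ be a set of minimum size whose complement is $j$-reducible.

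**Lemma 2.** *The set $V$ is not $D$-reducible, and $W_0,\dots,W_D$ are nonempty. Moreover:*

- *(a) If $i<j$ and each component of $S$ has at most $k$ vertices in $W_i$, then $S$ is $j$-reducible.*
- *(b) If $S$ is $j$-reducible, then $|S\cap W_j|\le|N(S)\setminus W_j|$. Equivalently, $|S|\le|N[S]\setminus W_j|$.*

### 5.1 Bounded degree

Part (b) is Hall's condition. It lets us use a generic linear network code, in the manner of [17].

**Proposition 4.** *If $H$ has maximum degree $\Delta$, then it has a $(k,(D+1)(\Delta+1))$-tower of height $D$.*

### 5.2 Arbitrary degree

A vertex of high degree cannot hold the symbols of all its neighbors, so we send small shares of each message along paths. Fix $i<j\le D$. A **spider** at $u\in W_j$ is a family of $k+1$ paths from $u$ to distinct vertices of $W_i$. The paths may overlap or have length zero. The *load* of a spider at $v$ is the fraction of its paths that contain $v$.

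**Lemma 3.** *Let $k\ge1$. One can choose a random spider at each $u\in W_j$, with rational probabilities, so that the total expected load at every vertex is at most $\kappa=30(1+\ln k)$. If $H$ has no $K_h$ minor, $\kappa$ can be taken to depend only on $h$.*

**Proposition 5.** *Let $k\ge1$, with $\kappa$ as in Lemma 3. Then $H$ has a $\big(\lfloor(k+1)/2\rfloor,\,(D+1)(1+D\kappa)\big)$-tower of height $D$.*

## 6 Decision boundary

A node classifier only has to lie on the correct side of a boundary, which might be easier than computing a value. The same lower bounds nevertheless apply to one bit of the optimal label.

**Proposition 6.** *[Node classification] The bounds of Theorem 2 and Proposition 3 also hold for networks with one output per vertex and the following property. Whenever $\theta$ lies in the unit cube and one labeling beats all others by at least $n^{-C}$, the output at each vertex is positive exactly when its optimal label is even.*

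## Conclusion, Broader Impact, and Limitations

For MAP inference at fixed depth, bounded-height treewidth governs the size of a broad class of neural networks, and message passing attains a nearly optimal exponent. The work is theoretical and concerns worst-case inputs.

Several gaps remain. We determine the exponent up to a polynomial in $D$, and for general graphs up to a further logarithm, as in [10]. The graph is fixed while the number of labels grows. The accuracy exponent $C$ depends on the graph; lower bounds at coarse accuracy face barriers from threshold circuit complexity [22]. Softmax and layer normalization are outside our model.

## References

[1] T. A. Pham and V. Garg. What do graph neural networks learn? Insights from tropical geometry. *NeurIPS*, 2024.

[2] D. Koller and N. Friedman. *Probabilistic Graphical Models*. MIT Press, 2009.

[3] L. Pachter and B. Sturmfels. Tropical geometry of statistical models. *PNAS*, 2004.

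[4] K. Xu, J. Li, M. Zhang, S. Du, K. Kawarabayashi and S. Jegelka. What can neural networks reason about? *ICLR*, 2020.

[5] A. Dudzik and P. Veličković. Graph neural networks are dynamic programmers. *NeurIPS*, 2022.

[6] L. Zhang, G. Naitzat and L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.

[7] C. S. Bhargav, S. Chen, R. Curticapean and P. Dwivedi. Monotone bounded-depth complexity of homomorphism polynomials. arXiv:2505.22894, 2025.

[8] B. Komarath, A. Pandey and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. *Algorithmica*, 2023.

[9] C. Hertrich and L. Sering. ReLU neural networks of polynomial size for exact maximum flow computation. arXiv:2102.06635, 2021.

[10] D. Marx. Can you beat treewidth? *Theory of Computing*, 2010.

[11] Y. Li, A. Razborov and B. Rossman. On the $\mathsf{AC}^0$ complexity of subgraph isomorphism. *SIAM J. Comput.*, 2017.

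[12] F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

[13] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[14] I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.

[15] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.*, 2001.

[16] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. arXiv:1811.05115, 2018.

[17] H. Y. Cheung, L. C. Lau and K. M. Leung. Graph connectivities, network coding, and expander graphs. *SIAM J. Comput.*, 2013.

[18] G. Călinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005.

[19] E. Lee. Partitioning a graph into small pieces with applications to path transversal. *SODA*, 2017.

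[20] P. Klein, S. Plotkin and S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.

[21] I. Abraham, C. Gavoille, A. Gupta, O. Neiman and K. Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. *STOC*, 2014.

[22] G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.

# Technical Appendix

## A From codes to lower bounds

**Proof of Lemma 1.** First let the entries of all the vectors $\beta_v(s)$ be algebraically independent real numbers. Let $Q$ be a nonzero polynomial of degree at most $d$, and let $\gamma$ be the list of its $\tau$ coefficients.

We mark pairs $(v,s)$ in steps, starting with none. While there is a $\sigma$ with $Q(z(\sigma))=0$ that has at most $k$ marked pairs $(v,\sigma_v)$, mark all its pairs. Let $F$ be the field generated over $\mathbb Q$ by the entries of the marked vectors. We claim that each step lowers $\operatorname{trdeg}(F(\gamma)/F)$.

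Let $\xi$ list the entries of the unmarked vectors used by $\sigma$. At least $r-k$ of these vectors are unmarked, so $z(\sigma)=z_0+P\xi$ with $z_0\in F^N$ and $P$ an integer matrix of rank $N$. Hence $Q(z_0+P\,\cdot)$ is a nonzero polynomial over $F(\gamma)$ that vanishes at $\xi$. The entries of $\xi$ are algebraically independent over $F$, so

$$\operatorname{trdeg}\big(F(\xi,\gamma)/F(\xi)\big)=\operatorname{trdeg}\big(F(\gamma)/F\big)+\operatorname{trdeg}\big(F(\gamma,\xi)/F(\gamma)\big)-|\xi|<\operatorname{trdeg}\big(F(\gamma)/F\big).$$

This proves the claim. There are thus at most $\tau$ steps, and each $v$ has at most $\tau$ marked values. At the end, every $\sigma$ with $Q(z(\sigma))=0$ has at least $k+1$ marked pairs. The fraction of such $\sigma$ is at most $\binom r{k+1}(\tau/B)^{k+1}\le(r\tau/B)^{k+1}$.

We now pass to integers. For each $\tau$-tuple of indices $\sigma$, evaluate the $\tau$ monomials of degree at most $d$ at the points $z(\sigma)$, and take the determinant. This is an integer polynomial of degree at most $d\tau$ in the entries of the vectors $\beta_v(s)$. The product of those determinants that are not identically zero has degree at most $\Gamma$. Choose entries in $\{0,\dots,\Gamma\}$ at which it is nonzero.

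Let $Y\subseteq[B]^r$ have density greater than $(r\tau/B)^{k+1}$. By the generic case, some $\tau$-tuple from $Y$ has a determinant that is not identically zero. Its value is now a nonzero integer. For small enough $c_{N,d}$, moving each point by at most $\eta$ changes this value by less than one. So no nonzero polynomial of degree at most $d$ has a zero in every cube indexed by $Y$. ∎

**Proof of Propositions 3 and 6.** Implicit constants depend only on the tower and $d$. Let $b$ be a large integer, $B=b^m$ and $d_i=d^{2^i}$. The message $x^j$ ranges over $\mathcal X_j=\{0,\dots,b-1\}^{W_j\times[m]}$. We write $x^{\ge i}=(x^i,\dots,x^D)$, and similarly $x^{>i}$.

*Step 1: a nested objective.* For $i=D,\dots,0$ we define a radius $R_i=b^{O(1)}$ and a function $\Phi_i(\lambda;x^{\ge i})$. It will equal $\langle\lambda,x^{\ge i}\rangle$ plus a term independent of the real vector $\lambda$. Start with

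$$\Phi_D(\lambda;x^D)=\langle\lambda,x^D\rangle-\|x^D\|_2^2,\qquad R_D=2b.$$

For $i<D$, apply Lemma 1 with degree $d_i$ in the space of vectors $\lambda=(\lambda^i,\lambda^{>i})$. We use two kinds of summands, and an integer $K$ to be fixed below.

- There is one summand for each $v\in W_i$, with $[B]$ identified with $\{0,\dots,b-1\}^m$. The offset $o_v(s)$ is $2Ks$ in block $v$ of $\lambda^i$ and zero elsewhere. The matrix $P_v$ sends $(\beta^j)_{j>i}$ to $\big(0,((A_v^j)^\top\beta^j)_{j>i}\big)$.
- There are $k+1$ further summands. Their offsets are zero, and their matrix is the inclusion of the coordinates $\lambda^i$.

Every nonzero vector $a$ has $P^\top a\ne0$ for more than $k$ of these matrices $P$. If $a^i\ne0$, the further summands show this. Otherwise it follows from (T2). So the spanning hypothesis holds.

The resulting points have the form $z(\sigma)=(2Kq+u,\,M(q))$. Here $q\in\mathcal X_i$ is the part of $\sigma$ indexed by $W_i$, the vector $u$ comes from the further summands, and

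$$\langle M(q),x^{>i}\rangle=\sum_{v\in W_i}\sum_{j>i}\langle\beta_v^j(q_v),A_v^jx^j\rangle.\tag{1}$$

The bound $\Gamma$ in Lemma 1 does not depend on the offsets. We can therefore fix $K=b^{O(1)}$ before choosing the vectors $\beta$, so large that always

$$K\ge1+\big|\langle u,x^i-q\rangle+\langle M(q)-M(x^i),x^{>i}\rangle\big|.\tag{2}$$

Then $1/\eta=b^{O(1)}$. Put $\mu=\lceil R_{i+1}/\eta\rceil$ and $R_i=\mu\max_\sigma\|z(\sigma)\|_\infty+R_{i+1}$, and define

$$\Phi_i(\lambda;x^{\ge i})=\langle\lambda^i,x^i\rangle-\mu K\|x^i\|_2^2-\mu\langle M(x^i),x^{>i}\rangle+\Phi_{i+1}(\lambda^{>i};x^{>i}).$$

Completing the square gives, for every $y$,

$$\Phi_i\big(\mu z(\sigma)+(0,y);x^{\ge i}\big)=\mu\big(K\|q\|_2^2+\langle u,q\rangle\big)+\Phi_{i+1}(y;x^{>i})-E_i,\tag{3}$$

where

$$E_i=\mu\big(K\|x^i-q\|_2^2-\langle u,x^i-q\rangle-\langle M(q)-M(x^i),x^{>i}\rangle\big).$$

We have $E_i=0$ if $x^i=q$. Otherwise $E_i\ge1$, by (2).

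*Step 2: the objective is a MAP problem.* A *state* of $v$ is a tuple $(A_v^jx^j)_{j=0}^D$ with $x^j\in\mathcal X_j$. By (T1), each vertex has $O(b^{\Lambda m})$ states. Choose $b=\Theta(n^{1/(\Lambda m)})$ so that there are at most $n/2$. Then $B=\Theta(n^{1/\Lambda})$.

Assign distinct labels in $[n]$ to the states of each vertex. Fix $v_0\in W_D$. By (C1), its state determines the first coordinate of $x^D_{v_0}$, and we give the state a label of the same parity as that coordinate.

Call a labeling *valid* if every label is a state and all equations of (C2) hold. By (C1) and (C2), valid labelings correspond bijectively to tuples $(x^0,\dots,x^D)\in\prod_j\mathcal X_j$.

By (C1) and (1), $\Phi_0$ is a sum over vertices of terms that depend only on the state of that vertex and, affinely, on $\lambda$. Use these terms as unary potentials. For $\|\lambda\|_\infty\le R_0$, they are bounded in absolute value by some $U=b^{O(1)}$. Give the potential $-(2|V|U+1)$ to each unused label, and to each pair of adjacent states that violates an equation. Set all other pair potentials to zero. Equations involving a single vertex hold for all its states.

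Every invalid labeling now scores at least one less than every valid labeling, and valid labelings score $\Phi_0(\lambda;x)$. All potentials lie in $[-R,R]$ for some $R=n^{O(1)}$. The entrywise map $\theta\mapsto(\theta+R)/(2R)$ takes them into the unit cube. It shifts all scores equally and divides their differences by $2R$.

*Step 3: removing the layers.* Take a $D$-layer network of degree $d$ and size $S$. Composing it with the affine map from $\lambda$ to the rescaled potentials preserves these parameters. Assume $S\le c'B^{(k+1)/2}$ for a small constant $c'>0$.

Suppose we have reached a network with $D-i$ layers, degree $d_i$ and size at most $S$, on the cube $\|\lambda\|_\infty\le R_i$ of level $i<D$. Consider the differences between two scores of the same first-layer gate. There are at most $S^2$ of them, and each is a polynomial of degree at most $d_i$ in $\lambda$. Discard those that vanish identically.

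For small $c'$ we have $S^2(r\tau/B)^{k+1}<1$. Since $\mu\eta\ge R_{i+1}$, Lemma 1 gives a $\sigma$ such that no remaining difference vanishes on the cube of radius $R_{i+1}$ about $\mu z(\sigma)$. This cube lies inside the cube of level $i$. All the differences have constant sign on it, so each first-layer gate is a single polynomial of degree at most $d_i$ there.

Substitute these polynomials into the rest of the network, and set $\lambda=\mu z(\sigma)+(0,y)$. We obtain a network in $y$ with one layer fewer and degree at most $d_i^2=d_{i+1}$, valid for $\|y\|_\infty\le R_{i+1}$.

After $D$ steps, every output is a polynomial of degree at most $d_D$ on $\|y\|_\infty\le2b$. By (3), the score of a valid labeling on these inputs, before rescaling, is

$$\text{const}+\langle y,x^D\rangle-\|x^D\|_2^2-\sum_{i<D}E_i.$$

The last sum is zero for one fixed choice of $(x^0,\dots,x^{D-1})$, and at least one for all others.

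*Step 4: the contradiction.* Let $e$ be the unit vector of the first coordinate of $x^D_{v_0}$, and take $y=te$.

For $t\in[0,2]$, the MAP value is a constant plus $\max(0,t-1)$. This function has uniform distance $\varepsilon_0>0$ from the finite-dimensional space of polynomials of degree at most $d_D$. The network therefore errs by at least $\varepsilon_0/(2R)$, which exceeds $n^{-C}$ for a suitable $C$. Since $B^{(k+1)/2}=\Theta(n^{(k+1)/(2\Lambda)})$, Proposition 3 follows.

For $t=2a$ with $a\in\{0,\dots,b-1\}$, the optimum has $x^D=ae$. After rescaling, it wins by at least $1/(2R)\ge n^{-C}$. The optimal label of $v_0$ has the parity of $a$. A correct classifier is thus alternately positive and nonpositive at $b$ consecutive points. This requires degree at least $b-1$, which exceeds $d_D$ for large $n$.

This proves the classification bound for every tower. Theorem 2 is deduced below by constructing towers, so all of Proposition 6 follows. ∎

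## B Construction of towers

**Proof of Lemma 2.** By induction, subsets of $j$-reducible sets are $j$-reducible. A set is $j$-reducible exactly when all its components are, and a $j$-reducible set is also $(j+1)$-reducible.

A connected $j$-reducible set has a tree decomposition of height at most $j$ with bags of size at most $jk$. To see this, make the deleted set the root, decompose the remaining components inductively, and add the deleted set to every bag. Since $Dk<w_D(H)$, the set $V$ is not $D$-reducible. Hence $W_j\ne\emptyset$ for $j\le D$.

For (a), delete the vertices of $W_i$ from each component of $S$. What remains lies in $V\setminus W_i$ and is $i$-reducible. So $S$ is $(i+1)$-reducible, and hence $j$-reducible.

For (b), put $W'=(W_j\setminus S)\cup N(S)$. Its complement is the union of $S$ and $V\setminus(W_j\cup N[S])$. These sets are $j$-reducible and no edge joins them. Minimality gives $|W'|\ge|W_j|$, which is the claim. ∎

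**Proof of Proposition 4.** Choose an integer $V\times V$ matrix $G$ with $G_{uv}=0$ unless $u\in N[v]$. We require that every square submatrix whose allowed positions contain a perfect matching be nonsingular. This is possible because it asks only that finitely many nonzero polynomials not vanish.

Fix $j$. The principal submatrix on $V\setminus W_j$ is nonsingular. So each $x\in\mathbb R^{W_j}$ extends uniquely, by a rational linear map, to a vector $y\in\mathbb R^V$ satisfying

$$(Gy)_v=0\qquad\text{for all }v\notin W_j.\tag{4}$$

Let $v$ hold $(y_u)_{u\in N[v]}$, scaled by a common integer that clears denominators. This is a $1$-code. Its equations say that adjacent vertices agree on their copies, and that (4) holds at each $v\notin W_j$. Condition (T1) holds with $\Lambda=(D+1)(\Delta+1)$.

Let $x\ne0$, and let $S$ be the support of $y$. Suppose that $|S\cap W_i|\le k$ for some $i<j$. By Lemma 2, every $S'\subseteq S$ is $j$-reducible and satisfies $|N[S']\setminus W_j|\ge|S'|$. Hall's theorem matches the columns in $S$ to distinct rows outside $W_j$ at allowed positions. The corresponding submatrix of $G$ is nonsingular, so (4) forces $y=0$. This contradiction proves (T2). ∎

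**Proof of Lemma 3.** Write $Z=W_i$. By Lemma 2, $|Z|>k$, so spiders exist.

Minimizing the largest expected load is a rational linear program. By duality and continuity, it suffices to prove the following for all positive weights $(\pi_v)_{v\in V}$: one can choose a spider at each $u\in W_j$ so that the total $\pi$-weighted load is at most $\kappa\,\pi(V)$.

Give each edge $uv$ length $\pi_u+\pi_v$, and let $\operatorname{dist}$ be the resulting metric. Let $\rho(v)>0$ be the distance from $v$ to its $(k+1)$-th nearest vertex in $Z$. The function $\rho$ is $1$-Lipschitz, and at most $k$ vertices of $Z$ lie at distance less than $\rho(v)$ from $v$. Shortest paths to the $k+1$ nearest vertices give a spider at $u$ of weighted load at most $\pi_u+\rho(u)$. It remains to bound $\sum_{u\in W_j}\rho(u)$.

*A random coloring.* We will construct a random coloring of $V$ in which every color class has at most $k$ vertices of $Z$, and

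$$\Pr[v\in X]\le\gamma\,\pi_v/\rho(v).\tag{5}$$

Here $X$ is the set of $v$ whose closed ball of radius $2\pi_v$ is not monochromatic. We will have $\gamma=12(1+\ln k)$ in general, and $\gamma=O_h(1)$ if $H$ has no $K_h$ minor.

Given such a coloring, for $t>0$ put

$$S_t=\{v\notin X:\rho(v)-2\pi_v>t\}.$$

If the ends of an edge have different colors, then an end of larger weight lies in $X$. So the components of $S_t$ are monochromatic, and Lemma 2 gives

$$|S_t\cap W_j|\le|N(S_t)|.\tag{6}$$

If $v\in N(S_t)$, the Lipschitz property gives $t<\rho(v)+\pi_v$. If also $v\notin X$, then $t\ge\rho(v)-2\pi_v$. Integrating (6) over $t>0$ therefore yields

$$\sum_{u\in W_j\setminus X}\big(\rho(u)-2\pi_u\big)\le3\pi(V)+\sum_{v\in X}\rho(v).$$

Hence $\sum_{u\in W_j}\rho(u)\le5\pi(V)+2\sum_{v\in X}\rho(v)$. Taking expectations and using (5) proves the lemma with $\kappa=6+2\gamma$.

*General graphs.* We adapt the random partition of [18], localized as in [19]. Choose a uniformly random order on $Z$ and, independently, a uniform $\zeta\in(0,1/2)$. Color $v$ with the first $z\in Z$ such that $\operatorname{dist}(v,z)\le\zeta\rho(v)$. Use a blank color if there is none.

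No vertex of $Z$ is blank. If $v$ has color $z$, then $\operatorname{dist}(v,z)\le\zeta(\rho(z)+\operatorname{dist}(v,z))$, so $\operatorname{dist}(v,z)<\rho(z)$. Each class thus has at most $k$ vertices of $Z$.

Fix $v$ and put $\delta=2\pi_v/\rho(v)$. We may assume $\delta\le1/4$, since otherwise (5) is trivial. Put $a_z=\operatorname{dist}(v,z)/\rho(v)$. On the ball about $v$, the function $\operatorname{dist}(\cdot,z)-\zeta\rho(\cdot)$ differs from its value at $v$ by at most $\frac32\delta\rho(v)$. So $z$ is eligible nowhere in the ball if $a_z>\zeta+\frac32\delta$, and everywhere in it if $a_z\le\zeta-\frac32\delta$.

Only vertices with $a_z<1$ can be eligible, and there are at most $k$ of them. List them as $z_1,z_2,\dots$ by increasing $a_z$. Suppose $v\in X$, and let $z_l$ be the first vertex in the random order with $a_{z_l}\le\zeta+\frac32\delta$. Then $|a_{z_l}-\zeta|\le\frac32\delta$, and $z_l$ precedes $z_1,\dots,z_{l-1}$. For fixed $l$, these events are independent, with probabilities at most $6\delta$ and $1/l$. Summing over $l\le k$ gives (5).

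*Graphs without a $K_h$ minor.* We use the following theorem [20, 21]. There is a constant $\beta_h$ such that, for every such graph with positive edge lengths and every $R>0$, there is a random partition into parts of diameter at most $R$ in the graph metric, which cuts any given ball of radius $a$ with probability at most $\beta_ha/R$.

For each integer $e$, take such a partition with $R=2^{e-2}$. Independently choose a uniform $\varphi\in[0,1)$, and put $e(v)=\lfloor\log_2\rho(v)+\varphi\rfloor$. Color $v$ by $e(v)$ together with its part in partition number $e(v)$.

We have $\rho(v)/8<2^{e(v)-2}<\rho(v)$, so each class has at most $k$ vertices of $Z$. For $\delta\le1/4$, the index $e(\cdot)$ varies on the ball about $v$ with probability at most $\log_2\frac{1+\delta}{1-\delta}\le4\delta$. Partition number $e(v)$ cuts the ball with probability at most $8\beta_h\delta$. Thus $\Pr[v\in X]\le(4+8\beta_h)\delta$, which also holds trivially for $\delta>1/4$. This gives (5). ∎

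**Proof of Proposition 5.** Apply Lemma 3 to all pairs $i<j$. Let $p$ be an even common denominator of all the probabilities, and put $m=p(k+1)/2$. For each pair $i<j$, every $u\in W_j$ then has a list of $p$ spiders, and so of $2m$ paths. At most $p$ of these paths end at any one vertex of $W_i$. Every vertex lies on at most $2m\kappa$ of all the paths belonging to the pair.

In code $j$, each source $u$ holds its block $x_u\in\mathbb R^m$. For each $i<j$ and $t\in[2m]$, every vertex on the $t$-th path from $u$ to $W_i$ holds the Reed–Solomon symbol $\sum_{l=1}^m x_{u,l}\,t^{l-1}$. The equations define each symbol at its source and equate its copies along the edges of its path. So this is an $m$-code.

Each vertex holds at most $(D+1)m+\binom{D+1}2\,2m\kappa$ numbers, which gives (T1).

If $x\ne0$, then some $x_u\ne0$. Its polynomial has fewer than $m$ roots, so more than $m$ of its paths to $W_i$ carry a nonzero symbol. These paths have more than $m/p=(k+1)/2$ distinct endpoints. This gives (T2). ∎

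## C Depth–size tradeoffs

**Proof of Proposition 1.** Take an optimal decomposition of height at most $D$. Assign each potential to one bag containing its variables, and let $\psi_t$ be the sum assigned to $X_t$. Let $Y_t$ be the intersection of $X_t$ with its parent bag, or the empty set at the root. Define

$$m_t(s_{Y_t})=\max_{s_{X_t\setminus Y_t}}\Big(\psi_t(s_{X_t})+\sum_{t'\text{ child of }t}m_{t'}(s_{Y_{t'}})\Big).$$

The message at the root is $\Theta_{H,n}$, and bag $t$ contributes $n^{|X_t|}$ arguments.

View this computation as a directed graph with $2D$ levels that alternate between sums and maxima. Subdivide edges so that they join consecutive levels. Use identity messages, with sum aggregation in odd rounds and max aggregation in even rounds, and let each node adopt its aggregate. After round $l$, the nodes of level $l$ hold the correct values. ∎

**Proof of Theorem 2.** Let $k=\lceil w/D\rceil-1$, so that $k+1\ge w/D$.

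If $k=0$, let a single vertex be the source of all $D+1$ codes and hold all the messages, with $m=1$. This is a $(0,D+1)$-tower. Proposition 3 gives the exponent $1/(2D+2)\ge w/(4D^2)$, which suffices in all three cases.

Now let $k\ge1$. Propositions 3 and 4 give the exponent

$$\frac{k+1}{2(D+1)(\Delta+1)}\ge\frac{w}{4D^2(\Delta+1)}.$$

Propositions 3 and 5 give an exponent of at least

$$\frac{k+1}{4(D+1)(1+D\kappa)}\ge\frac{w}{8D^3(1+\kappa)}.$$

In general, $1+\kappa\le31(1+\ln w)$. If $H$ has no $K_h$ minor, then $\kappa=O_h(1)$. ∎

**Proof of Corollary 1.** The first claim follows from Proposition 1 and Theorem 2. For the second, listing the bags from the root downward shows that the treedepth is at most $Dw_D(H)$. Conversely, the ancestor sets of an elimination tree of height $t$ form a decomposition that gives $w_t(H)\le t$. ∎

**Proof of Corollary 2.** By Proposition 1 and parts 2 and 3 of Theorem 2, it suffices to estimate $w_D$.

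For the tree, [7, Theorem 3.5] gives $w_D\ge\ell$ and $w_{D+1}=2$. Merging the last two levels of the natural decomposition gives $w_D\le\ell+2$. Bounded-degree expanders have treewidth $\Omega(p)$, so $w_D=\Theta(p)$.

For the grid, put $a=g^{1/(1-2^{-D})}=g^{1+1/(2^D-1)}$. Let $a_j$ be the least power of two that is at least $a^{1-2^{-j}}$, so that $a_0=1$ and $a_D\ge g$. For $j=1,\dots,D$, tile $[0,a_D]^2$ by closed squares of side $a_j$, and arrange these squares in a tree by inclusion. The bag of a square of level $j$ consists of its lattice points that have a coordinate divisible by $a_{j-1}$. This is a decomposition of height $D$ with bags of size $O(a_j^2/a_{j-1})=O(a)$.

Conversely, take a decomposition of height at most $D$ with bags of size at most $w$. The treewidth of the grid gives $w\ge g$. Let $U_t$ be the set of vertices that occur only in the subtree at $t$. The sets $U_{t'}$ of the children of $t$ are disjoint, and every grid edge that leaves one of them ends in $X_t$. A finite set $U\subset\mathbb Z^2$ has at least $4\sqrt{|U|}$ boundary edges, so

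$$\sum_{t'}4\sqrt{|U_{t'}|}\le4w+4g\le8w.$$

If all $|U_{t'}|\le A$ with $A\ge1$, it follows that $|U_t|\le w+2w\sqrt A\le3w\sqrt A$. Iterating from the leaves gives $g^2\le(3w)^{2-2^{1-D}}$, that is, $w\ge a/3$. ∎
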